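# Flat SGLD Weighs Minima by the Passes Between Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpness-aware posterior of Nguyen et al. replaces the training loss by its maximum over a ball of radius $\rho$. Their sampler, F-SGLD, runs Langevin dynamics with the gradient used in sharpness-aware minimization. We ask which distribution this sampler draws from. For losses with nondegenerate critical points and generic saddle connections, we determine its stationary law in total variation, with exact gradients and vanishing step size, as the inverse temperature $\lambda$ grows with $\lambda\rho^2$ fixed. The mass of a minimum is not a function of its flatness. It depends on the squared curvature of the gradient lines that join the minima to the saddles, integrated against the loss. In dimension at least two, any chosen global minimum, however sharp, receives almost all the mass after a $C^1$-small change of the loss that leaves the limiting posterior unchanged. A variant with the same cost has no such dependence and recovers the sharpness-aware posterior after reweighting.

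## 1 Introduction

A Bayesian neural network predicts by averaging models drawn from a posterior. When several minima fit the data equally well, the prediction depends on how the sampler divides its mass among them. Stochastic gradient Langevin dynamics (SGLD) [2] divides it correctly as the step size vanishes.

Nguyen et al. [1] proposed the sharpness-aware (SA) posterior to move mass toward flat minima. To draw from it, they replace the gradient in SGLD by that of sharpness-aware minimization (SAM) [3], and call the result F-SGLD [1, Appendix A.2]. SAM approximates the worst perturbation by one ascent step, so some bias is expected. One might hope that it disappears for a small radius, or that it only exchanges one measure of flatness for another.

We show that both hopes fail. Theorem 3.1 records the limit of the SA posterior, Theorem 3.2 gives the limit of F-SGLD, and Theorems 3.4 and 3.5 draw the consequences. Our contributions are the following.

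- **The stationary law.** We find the limiting shape and mass of every mode of F-SGLD, for any number of minima and saddles. The masses involve a *bending energy* of the paths between minima. We also characterize when the limit agrees with that of the SA posterior.
- **No local notion of sharpness describes it.** Modifying the loss away from all critical points can make F-SGLD select any global minimum.
- **A remedy.** Shortening the finite difference implicit in the SAM gradient removes the effect at no extra cost.

## 2 Related Work

### 2.1 Bayesian Neural Networks

**Flat samplers:** Entropy-MCMC [8] and the flatness-aware SGLD of Bruno et al. [7] favor flat regions through Gaussian smoothing. Their mean drifts are gradients, so the corresponding diffusions have explicit Gibbs laws. The drift of F-SGLD is generally not a gradient, and it is discontinuous at critical points. To our knowledge, its stationary law on a multimodal loss has not been determined.

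**Low-temperature diffusions:** Laplace's method gives the mode weights of a Gibbs law [10]. Without detailed balance, large deviation theory [11, 12] gives weights up to factors $e^{o(\lambda)}$, which is too coarse for the effect studied here. The sharp potential-theoretic results of [13, 14] start from a known invariant law. We borrow capacities from [13] and the balance of flux across cuts from [11, 12].

Landauer [15] observed that, out of equilibrium, the occupation of two wells depends on the path between them. Bouchet and Reygner [16] derived formal prefactors as integrals along such paths. Our transport lemma is a rigorous counterpart of their idea for the singular, $\lambda$-dependent drift of F-SGLD.

### 2.2 Flat Minima

Bartlett et al. [5] and Wen et al. [4] show that noiseless full-batch SAM reduces the top Hessian eigenvalue near a set of minimizers. These results are local and do not compare separate minima. Compagnoni et al. [6] model SAM by diffusions whose drift is kept to first order in $\rho$, where it is the gradient of a loss penalized by a gradient norm. They compute stationary laws for unnormalized SAM on quadratics. Our effect comes from the second-order term, which vanishes on quadratics. The finite difference in our remedy is due to Zhao et al. [9], who used it for optimization.

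## 3 Proposed Framework

Section 3.1 defines the sampler and the regime, Section 3.2 identifies the stationary law, and Section 3.3 gives the remedy. All proofs are in Appendix A.

### 3.1 Problem Setting and Motivation

Let $L:\mathbb R^k\to\mathbb R$ be the empirical loss and $p$ the prior density. The standard and SA posteriors are

$$q\propto p\,e^{-\lambda L},\qquad q^{SA}\propto p\,e^{-\lambda L^\rho},\qquad L^\rho(\theta)=\max_{|\theta'-\theta|\le\rho}L(\theta').$$

Put $u=\nabla L/|\nabla L|$, with $u=0$ at critical points. The SAM gradient is $G(\theta)=\nabla L(\theta+\rho u(\theta))$. With exact gradients, F-SGLD is

$$\theta_{n+1}=\theta_n-\eta\,b(\theta_n)+\sqrt{2\eta/\lambda}\,\xi_n,\qquad b=G-\lambda^{-1}\nabla\log p,\tag{1}$$

where the $\xi_n$ are independent standard Gaussian vectors. As $\eta\to0$, its stationary law converges to the stationary law $\pi$ of

$$d\theta_t=-b(\theta_t)\,dt+\sqrt{2/\lambda}\,dW_t\tag{2}$$

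(Appendix A.2). For $\rho=0$ we have $\pi=q$ exactly. Our question is what $\pi$ is for $\rho>0$.

A *pass* is a critical point $s$ whose Hessian has exactly one negative eigenvalue $\nu_s$, with unit eigenvector $e_s$. Two trajectories of $\dot\theta=-\nabla L$ leave $s$, tangent to $\pm e_s$. We call them its *branches*. We assume throughout:

- **(A1)** $L$ is smooth, $\min L=0$, and outside some ball $L$ is a quadratic polynomial with positive definite Hessian.
- **(A2)** All critical points are nondegenerate, and every branch ends at a local minimum.
- **(A3)** $p$ is smooth, positive and bounded, and $\nabla^2\log p$ is bounded.

Assumption (A1) takes the place of the compact parameter space in [1]. Assumption (A2) is part of the generic Morse–Smale condition, and (A3) covers Gaussian priors.

We fix $\kappa\in(0,\infty)$ and let

$$\lambda\to\infty,\qquad \rho=\sqrt{\kappa/\lambda}.$$

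In this regime the radius is comparable to the width of the posterior, so sharpness changes the odds of two minima by a finite factor.

Let $M$ be the finite set of global minimizers. A family of densities has *profile* $(f_a)_{a\in M}$ if its $L^1$ distance from the density proportional to $\sum_a f_a(\sqrt\lambda(\theta-a))$ tends to zero. The *weight* of $a$ is then $\int f_a/\sum_{a'}\int f_{a'}$. For any critical point $o$, write

$$H_o=\nabla^2L(o),\qquad Q_o(z)=\tfrac12z^\top H_oz,\qquad m_o(z)=e^{-Q_o(z)-\sqrt\kappa\,|H_oz|}.$$

### 3.2 Our Theory Development

We begin with the target, for which Laplace's method suffices.

**Theorem 3.1.** *The standard posterior has profile $p(a)e^{-Q_a(z)}$. The SA posterior has profile*
$$p(a)\exp\Big\{-\max_{|v|\le\sqrt\kappa}Q_a(z+v)\Big\}.$$

Both profiles depend only on the prior and the Hessians at the minimizers. To describe F-SGLD we need quantities attached to branches. Parametrize a branch $\Gamma$ by arclength as $\gamma(\sigma)$, running up from its minimum $a$ to its pass, so that $\gamma'=u$. Define

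$$B(\Gamma)=\int_\Gamma|\gamma''|^2\,dL,\qquad \alpha(\Gamma)=\lim_{\sigma\downarrow0}\gamma'^\top H_a\gamma',\qquad F(\Gamma)=\tfrac12\alpha(\Gamma)+B(\Gamma),\tag{3}$$

where $dL=|\nabla L|\,d\sigma$. The *bending energy* $B(\Gamma)$ is finite, and $\alpha(\Gamma)$ is an eigenvalue of $H_a$ (Lemma A.1). It is the eigenvalue in the direction from which the branch arrives, typically the smallest.

For a pass $s$, call a bounded $\phi\in H^1_{\rm loc}$ *admissible* if $\int|\nabla\phi|^2m_s<\infty$ and, for some $K$, $\phi=\mathbf 1\{z\cdot e_s>0\}$ on $\{Q_s\le-K\}$. Set

$$\operatorname{cap}(s)=\inf_{\phi\text{ admissible}}\int|\nabla\phi|^2m_s,\qquad C_s=p(s)\,e^{-\kappa\nu_s/2}\operatorname{cap}(s).$$

These constants are positive and finite (Lemma A.4). They matter only when several passes have the same height.

Let $D$ be a connected component of $\{L<\ell\}$. An *exit* of $D$ is a pass $s$ with $L(s)=\ell$ and exactly one branch in $D$. Denote that branch by $\Gamma_s^+$, the other by $\Gamma_s^-$, and their endpoints by $a_s^\pm$.

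**Theorem 3.2.** *The equations*

$$\sum_{s\text{ exit of }D}C_s\Big[c(a_s^+)\,e^{\kappa F(\Gamma_s^+)}-c(a_s^-)\,e^{\kappa F(\Gamma_s^-)}\Big]=0,\tag{4}$$

*taken over all $\ell$ and $D$, determine a positive function $c$ on the local minima, uniquely up to a factor. The stationary law $\pi$ of F-SGLD has profile*

$$c(a)\,p(a)\,m_a(z),\qquad a\in M.$$

If the passes have distinct heights, the solution is explicit. View the local minima as vertices and the passes as edges, weighted by height. The exits form the minimum spanning tree of this graph. For each tree edge, with branches $\Gamma,\Gamma'$ ending at $a,a'$, equation (4) reads

$$c(a)/c(a')=e^{-\kappa\,(F(\Gamma)-F(\Gamma'))}.$$

Here is the intuition, which the proof does not use. Away from critical points, $L^\rho\approx L+\rho|\nabla L|+\frac{\rho^2}{2}u^\top\nabla^2L\,u$. Along a gradient line, the slope of this expression exceeds $G\cdot u$ by about $\rho^2|\nabla L|\,|\gamma''|^2$. The SAM gradient therefore pulls back too weakly on bends, and a well with a curved way out loses mass.

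Call $L$ a *double well* if it has one pass and exactly two local minima $a_1,a_2$, both global. Let $\Gamma_i$ be the branch ending at $a_i$.

**Corollary 3.3.** *We have $\|\pi-q^{SA}\|_{L^1}\to0$ if and only if $H_a=\beta_aI$ is scalar for every $a\in M$ and $c(a)e^{\kappa\beta_a/2}$ is constant on $M$. This always holds for $k=1$. For a double well, the odds of $a_1$ against $a_2$ under F-SGLD converge to*

$$\frac{p(a_1)\int m_{a_1}}{p(a_2)\int m_{a_2}}\;\exp\Big\{-\kappa\Big[\frac{\alpha(\Gamma_1)-\alpha(\Gamma_2)}2+B(\Gamma_1)-B(\Gamma_2)\Big]\Big\}.\tag{5}$$

*If both Hessians are scalar, these are the odds of the SA posterior multiplied by $e^{-\kappa(B(\Gamma_1)-B(\Gamma_2))}$.*

The bending term can override any difference in flatness.

**Theorem 3.4.** *Let $k\ge2$, $a\in M$ and $\varepsilon>0$. There is a loss $\tilde L$ satisfying (A1) and (A2) such that:*

1. *$\|\tilde L-L\|_{C^1}<\varepsilon$, the two losses have the same critical points, and they coincide near each of them;*
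2. *the standard and SA posteriors have the same profiles for $\tilde L$ as for $L$;*
3. *F-SGLD run on $\tilde L$ gives $a$ weight greater than $1-\varepsilon$.*

Thus no formula involving only the loss near its minima and saddles can give the weights of F-SGLD.

### 3.3 A Flat Sampler with Local Weights

The SAM gradient is the case $r=\rho$ of the finite difference [9]

$$G_r(\theta)=\nabla L(\theta)+\frac\rho r\big[\nabla L(\theta+ru(\theta))-\nabla L(\theta)\big],$$

which costs two gradients for every $r$.

**Theorem 3.5.** *Replace $G$ by $G_r$ in (2), where $0<r=o(\rho)$. The $L^1$ distance between the stationary law and the density proportional to $p\,e^{-\lambda(L+\rho|\nabla L|)}$ tends to zero. The weight of $a\in M$ is proportional to*

$$p(a)\det(H_a)^{-1/2}\;\mathbb E\,e^{-\sqrt\kappa\,|H_a^{1/2}\xi|},\qquad\xi\sim\mathcal N(0,I).$$

*After reweighting by $e^{-\lambda(L^\rho-L-\rho|\nabla L|)}$, which is bounded above and below uniformly in $\lambda$, the $L^1$ distance to $q^{SA}$ tends to zero.*

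These are the standard posterior weights times a factor that strictly decreases in every Hessian eigenvalue. The inner maximization is needed only to reweight the retained samples.

## 4 Examples

We evaluate the formulas on two planar double wells with $p(a_1)=p(a_2)$. In both, $a_1$ has the larger top eigenvalue, trace and determinant.

- **Straight branches:** $H_{a_1}=\operatorname{diag}(1,100)$, $H_{a_2}=2I$, and both branches lie on the first axis.
- **One curved branch:** $H_{a_1}=4I$, $H_{a_2}=I$, $\Gamma_1$ is straight, and $B(\Gamma_2)=B$.

As $\kappa\to\infty$, $\int m_a$ is asymptotic to a constant times $\kappa^{-k/2}/\det H_a$. This gives the following large-$\kappa$ asymptotics for the limiting odds of $a_1$ against $a_2$.

| Distribution | Straight branches | One curved branch |
|---|---|---|
| Standard posterior | $1/5$ | $1/4$ |
| SA posterior | $e^{-49\kappa+o(\kappa)}$ | $\frac1{16}e^{-3\kappa/2}$ |
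| F-SGLD | $\frac1{25}e^{\kappa/2}$ | $\frac1{16}e^{(B-3/2)\kappa}$ |
| Section 3.3, before reweighting | $1/25$ | $1/16$ |

In the first example, F-SGLD reads the soft eigenvalue at $a_1$ and selects the sharp minimum. In the second, an arc of radius $1/2$ along which the loss drops by $1/2$ already gives $B\ge2$. F-SGLD then selects the minimum that is sharper in every direction. In both cases plain SGLD prefers the flat one.

## 5 Conclusion

F-SGLD generally has a different limit from the SA posterior, and its mode weights depend on the paths between the modes. A shorter finite difference removes this dependence.

Our results concern equilibrium with exact gradients, vanishing step size, fixed dimension and nondegenerate critical points. They do not contradict the empirical gains reported in [1]. Mini-batch ascent directions, manifolds of minima, and fixed $\rho$ with $\lambda\to\infty$ are not covered.

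## A Theoretical Development

### A.1 All Proofs

Throughout, $\lambda$ is large. The positive constants $C$ and $c_0$ may change from line to line and do not depend on $\lambda$. The closed ball $\Theta_0$ contains the unit neighborhood of $\operatorname{supp}\nabla^3L$ and the set $\{L\le\ell_{\max}+1\}$, where $\ell_{\max}$ is the highest critical value. The smooth cutoffs $\chi_n$ have compact support, equal one on $\{|z|\le n\}$, and satisfy $|\nabla\chi_n|\le C/n$.

We use two standard facts.

**(F1)** [17, Chapters 1–4] Let $b$ be measurable, of at most linear growth, with $\theta\cdot b\ge c_0|\theta|^2-C$. Then $\nabla\cdot(\nabla\pi+\lambda b\pi)=0$ has a unique probability solution, the stationary law of (2). It has all moments. Its density is positive and continuous, lies in $H^1_{\rm loc}$, and satisfies $\nabla\pi\in L^1$.

**(F2)** [18, Theorem 8.24] Uniformly bounded weak solutions of divergence-form elliptic equations are locally uniformly Hölder continuous, provided the ellipticity constants and coefficient bounds are locally uniform.

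Fact (F1) applies because $|G-\nabla L|\le C\rho$.

**Proof of Theorem 3.1.** Substitute $\theta=a+z/\sqrt\lambda$ in a small ball around $a\in M$. Then $\lambda L\to Q_a(z)$ and $\lambda L^\rho\to\max_{|v|\le\sqrt\kappa}Q_a(z+v)$, while $\lambda L^\rho\ge\lambda L\ge c_0|z|^2$. Dominated convergence applies. The unnormalized mass outside these balls is at most $e^{-c_0\lambda}=o(\lambda^{-k/2})$. ∎

For Theorem 3.2, we write $\pi$ as an explicit Gibbs density times a correction $h$. We describe $h$ near each critical point, transport it along the branches, and balance the flux through the passes. We first treat the geometry and the linear algebra.

Near a critical point $o$, nondegeneracy gives $|L-L(o)|\le C|\nabla L|^2$. Hence, on $\Theta_0$,

$$|\nabla L|^{-1}\le C\sum_{\ell\text{ critical value}}|L-\ell|^{-1/2}.\tag{6}$$

Since $d\sigma=|dL|/|\nabla L|$, gradient lines in $\Theta_0$ have bounded length. The part at levels within $\delta$ of a critical value has length at most $C\sqrt\delta$.

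**Lemma A.1.** *For a branch $\Gamma$ between $a$ and $s$, $B(\Gamma)$ is finite, $\alpha(\Gamma)$ exists and is an eigenvalue of $H_a$, and*

$$\tfrac12\int_\Gamma\nabla^3L[u,u,u]\,d\sigma=\tfrac12\nu_s-F(\Gamma).$$

*Proof.* Write $H=\nabla^2L(\gamma(\sigma))$. Differentiating $u$ gives $\gamma''=(Hu-(u^\top Hu)u)/|\nabla L|$. Therefore

$$(u^\top Hu)'=\nabla^3L[u,u,u]+2|\nabla L|\,|\gamma''|^2.$$

The function $u^\top Hu$ is bounded and the first term on the right is integrable. So the nonnegative second term is integrable, and $u^\top Hu$ has limits at both ends. At $s$ the limit is $\nu_s$, because $\Gamma$ is tangent to $e_s$. Integration gives the identity.

Finally, $B(\Gamma)=\int|Hu-(u^\top Hu)u|^2\,d\sigma/|\nabla L|$ is finite, whereas $\int d\sigma/|\nabla L|$ diverges at $a$. Thus $Hu-(u^\top Hu)u\to0$ along a sequence tending to $a$, and $\alpha(\Gamma)$ is an eigenvalue. ∎

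**Lemma A.2.** *For any positive constants $C_s$ and real numbers $F(\Gamma)$, the solutions of (4) form a line spanned by a positive vector.*

*Proof.* By Morse theory, as $\ell$ crosses a critical value, components of $\{L<\ell\}$ are born at local minima and merge only through passes. We show by induction that, on each component, the equations from lower levels determine $c$ up to a factor, with a positive solution. This is trivial for a newborn component.

Suppose $D_1,\dots,D_n$ merge at level $\ell$. Write $c=t_jc^{(j)}$ on $D_j$, with $c^{(j)}>0$. The new equations are

$$\sum_{j'}(t_jq_{jj'}-t_{j'}q_{j'j})=0,\qquad q_{jj'}=\sum_s C_s\,c^{(j)}(a_s^+)\,e^{\kappa F(\Gamma_s^+)},\tag{7}$$

where $s$ runs over the exits of $D_j$ leading to $D_{j'}$. These are the stationarity equations of an irreducible finite Markov chain, whose solutions form a line spanned by a positive vector. For large $\ell$ the sublevel set is connected. ∎

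We now introduce the correction. Put

$$\mu=p\,e^{-\lambda L-\lambda\rho|\nabla L|},\qquad R=\lambda(G-\nabla L-\rho\nabla^2L\,u)=\kappa\int_0^1(1-t)\nabla^3L(\theta+t\rho u)[u,u]\,dt.$$

Then $\lambda b=-\nabla\log\mu+R$ off the critical points. The field $R$ is smooth there and is supported in $\Theta_0$. Since $|\nabla u|\le C/|\nabla L|$,

$$|R|\le C,\qquad|\nabla\cdot R|\le C/|\nabla L|,\qquad R\to R_0:=\tfrac\kappa2\nabla^3L[u,u]\ \text{ uniformly}.\tag{8}$$

Let $h$ be the multiple of $\pi/\mu$ with $\max_{\Theta_0}h=1$. By (F1), the current $J=\mu(\nabla h+hR)$ is integrable, and

$$\int J\cdot\nabla\phi=0\quad\text{for all compactly supported }\phi\in H^1.\tag{9}$$

For a critical point $o$, put $h_o(z)=h(o+z/\sqrt\lambda)$.

**Lemma A.3.** *We have $0<h\le1$, and for every $z_0$,*

$$\int_{|z-z_0|<1}|\nabla h_o|^2\le C(1+|z_0|)^2.\tag{10}$$

*Every sequence $\lambda\to\infty$ has a subsequence along which each $h_o$ converges, locally uniformly and weakly in $H^1_{\rm loc}$, to a function $g_o$ that satisfies (10) and $\nabla\cdot(m_o\nabla g_o)=0$.*

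*Proof.* The function $\phi=\min\{(h-1)_+,1\}$ vanishes on $\Theta_0$, and $R$ vanishes elsewhere. Testing (9) with $\chi_n\phi$ gives

$$\int\chi_n\mu|\nabla\phi|^2=-\int\phi\,J\cdot\nabla\chi_n\to0.$$

So $\phi$ is constant, hence zero, and $h\le1$.

Let $\mu_o(z)=e^{\lambda L(o)}\mu(o+z/\sqrt\lambda)$. Then $\mu_o\to p(o)m_o$ locally uniformly, $|\nabla\log\mu_o|\le C(1+|z|)$, and

$$\nabla\cdot\big(\mu_o(\nabla h_o+\lambda^{-1/2}h_oR)\big)=0.$$

Test this with $\chi^2h_o/\mu_o$, where $\chi$ is a cutoff at unit scale around $z_0$. Young's inequality gives (10). Together with (F2), this gives the compactness, and the equation passes to the limit. ∎

We work along such a subsequence from now on.

**Lemma A.4.** *Let $g$ be a bounded continuous weak solution of $\nabla\cdot(m_o\nabla g)=0$ satisfying (10).*

*(a) If $o$ is a local minimum, $g$ is constant.*

*(b) Otherwise, $\limsup_{Q_o\to-\infty}g\le d$ implies $g\le d$ everywhere.*

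*(c) If $o=s$ is a pass, then $0<\operatorname{cap}(s)<\infty$. Write $z_1=z\cdot e_s$, and let $\omega(z)$ be a smooth function of $z_1$ equal to $0$ for $z_1\le-1$ and $1$ for $z_1\ge1$. If $g\to d_\pm$ as $Q_s\to-\infty$ with $\pm z_1>0$, then*

$$\int m_s\nabla g\cdot\nabla\omega=\operatorname{cap}(s)\,(d_+-d_-).$$

*Proof.* The term $\sqrt\kappa|H_oz|$ gives the key bound

$$m_o\le e^{K-c_0|z|}\quad\text{on }\{Q_o\ge-K\}.\tag{11}$$

Take $\phi=g$ in (a), and $\phi=(g-d-\varepsilon)_+$ in (b). In both cases $\phi$ is bounded and supported in a set $\{Q_o\ge-K\}$. Testing with $\chi_n^2\phi$ yields

$$\int\chi_n^2m_o|\nabla\phi|^2\le4\int\phi^2m_o|\nabla\chi_n|^2\to0.$$

So $\phi$ is constant. In (b) it vanishes somewhere, hence everywhere.

For (c), $\omega$ is admissible, so $\operatorname{cap}(s)<\infty$. On almost every line parallel to $e_s$, an admissible $\phi$ goes from $0$ to $1$. Thus $\int m_s|\partial_1\phi|^2dz_1\ge(\int m_s^{-1}dz_1)^{-1}>0$. Integrating over the lines gives $\operatorname{cap}(s)>0$.

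If $d_+=d_-$, then (b) applied to $\pm g$ shows that $g$ is constant. Otherwise normalize $d_-=0$ and $d_+=1$, so that $0\le g\le1$ by (b). Let $\Phi=\int m_s\nabla g\cdot\nabla\omega$. For admissible $\phi$, test with $\chi_n(\phi-\omega)$. By (10) and (11),

$$\int m_s\nabla g\cdot\nabla\phi=\Phi.$$

The truncation $\phi_\varepsilon$ of $(g-\varepsilon)/(1-2\varepsilon)$ to $[0,1]$ is admissible, again by (10) and (11). Substituting it and letting $\varepsilon\to0$ gives $\Phi=\int m_s|\nabla g|^2$. The energy of $\phi_\varepsilon$ is $\Phi/(1-2\varepsilon)$, so $\operatorname{cap}(s)\le\Phi$. By Cauchy–Schwarz, every admissible $\phi$ has energy at least $\Phi$. ∎

For a local minimum $a$, let $c(a)$ be the constant value of $g_a$. We relate these constants by a Feynman–Kac formula.

Let $\Omega=\{|\nabla L|>K_0/\sqrt\lambda\}$. Its complement consists of one *core* around each critical point $o$. The core has radius $O(\lambda^{-1/2})$, and $|L-L(o)|\le C_0/\lambda$ on it. Away from critical points, $h$ is smooth and $\mathcal Gh+Vh=0$, where

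$$\mathcal G=\lambda^{-1}\big(\Delta+(\nabla\log\mu+R)\cdot\nabla\big),\qquad V=\lambda^{-1}(\nabla\cdot R+R\cdot\nabla\log\mu).$$

The drift of $\mathcal G$ is $-\nabla L+O(\lambda^{-1/2}+\lambda^{-1}|\nabla L|)$. Fix $K_0\ge1$ so large that, on $\Omega$, this drift is within $\frac14|\nabla L|$ of $-\nabla L$ and $\lambda^{-1}|\Delta L|\le\frac14|\nabla L|^2$. Then, on $\Omega$,

$$\mathcal Gf(L)\le-\tfrac14f'(L)|\nabla L|^2\qquad\text{whenever }f'\ge0\text{ and }f''\le\tfrac\lambda4f'.\tag{12}$$

By (8), $|V|\le C|\nabla L|\mathbf 1_{\Theta_0}$ on $\Omega$. Also $V\to-R_0\cdot\nabla L$ locally uniformly off the critical points.

Let $Y$ be the diffusion generated by $\mathcal G$, stopped at its exit time $\tau$ from $\Omega$. Put $\Lambda=\int_0^\tau(|\nabla L|\mathbf 1_{\Theta_0})(Y_t)\,dt$. Let $\Lambda_\delta$ be the part of this integral accumulated while $L(Y_t)$ is within $\delta$ of a critical value.

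**Lemma A.5.** *Fix $A>0$ and a small $\delta>0$. For large $\lambda$, uniformly in $Y_0=\theta\in\Theta_0$, $\tau$ is almost surely finite and:*

*(i) $\mathbb P(\sup_{t\le\tau}L(Y_t)\ge L(\theta)+x)\le e^{-\lambda x/4}$ for every $x$;*

*(ii) $\mathbb Ee^{A\Lambda}\le C_A$;*

*(iii) $\mathbb E\Lambda_\delta\le C\sqrt\delta$;*

*(iv) $h(\theta)=\mathbb E\big[h(Y_\tau)e^{\int_0^\tau V(Y_t)dt}\big]$, and the exponential is bounded in $L^2$.*

*Proof.* We combine (12) with Itô's formula and optional stopping. The choice $f(t)=t$ gives $\mathbb E\tau<\infty$. The choice $f(t)=e^{\lambda t/4}$ gives a nonnegative supermartingale, and hence (i).

Let $\zeta(t)=\sum_\ell((t-\ell)^2+16\lambda^{-2})^{-1/4}$, summed over the critical values. Then $\zeta\le C\sqrt\lambda$ and $|\zeta'|\le\frac\lambda{16}\zeta$. As in (6), $\zeta(L)|\nabla L|\ge c_0$ on $\Omega\cap\Theta_0$.

For fixed $A'>0$, the function $f(t)=\exp(A'\int_0^t\zeta)$ meets the conditions of (12) for large $\lambda$. So

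$$f(L(Y_t))\exp\Big(\frac{A'}4\int_0^t(\zeta(L)|\nabla L|^2)(Y_{t'})\,dt'\Big)$$

is a nonnegative supermartingale up to $\tau$. Since $f(L)\ge1$ and $f(L(\theta))\le e^{CA'}$, (ii) follows.

For (iii), let $\chi$ be a smooth cutoff equal to one within $\delta$ of the critical values and zero beyond $2\delta$. Take $f(0)=0$ and $f'=\chi\zeta+\delta$. The term $\chi'\zeta$ is bounded independently of $\lambda$, so (12) applies for large $\lambda$. It gives $\mathbb E\Lambda_\delta\le Cf(L(\theta))\le C\sqrt\delta$.

Finally, $h(Y_t)e^{\int_0^tV}$ is a local martingale up to $\tau$, and it is dominated by $e^{C\Lambda}$. So (ii) gives (iv). ∎

For a branch $\Gamma$, put $\psi(\Gamma)=\int_\Gamma R_0\cdot u\,d\sigma$.

**Lemma A.6.** *(a) Some $c(a)$ is positive.*

*(b) Let $\Gamma$ be the branch that leaves a pass $s$ in direction $e_s$ and ends at $a$. If $Q_s(z)<0$ and $z\cdot e_s>0$, then*

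$$|g_s(z)-c(a)e^{-\psi(\Gamma)}|\le Ce^{Q_s(z)/8}.$$

*Proof.* Let $o$ be a critical point other than a local minimum, and let $\ell=L(o)$. Fix $z$ with $Q_o(z)<0$ and start $Y$ at $o+z/\sqrt\lambda$, so that $\lambda(L(Y_0)-\ell)\to Q_o(z)$. Define

$$\mathcal N=\Big\{\sup_{t\le\tau}L(Y_t)\ge\ell-C_0/\lambda\Big\}.$$

By (i), $\limsup\mathbb P(\mathcal N)\le Ce^{Q_o(z)/4}$. By Cauchy–Schwarz, $\mathcal N$ contributes at most $Ce^{Q_o(z)/8}$ to (iv) in the limit. Outside $\mathcal N$, the process stays below level $\ell$ and stops in the core of a strictly lower critical point.

(a) It follows that

$$g_o(z)\le C\max_{o':L(o')<\ell}\sup g_{o'}+Ce^{Q_o(z)/8}.$$

If every $c(a)$ were zero, induction on height and Lemma A.4(b) would give $g_o=0$ for all $o$. Then $h\to0$ uniformly on the cores. By (iv), $\max_{\Theta_0}h\to0$, contradicting the normalization.

(b) Take $o=s$, and let

$$U_\varepsilon=\{\theta:|\theta-s|<\varepsilon,\ L(\theta)<\ell,\ (\theta-s)\cdot e_s>0\}.$$

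Near $s$ we have $L\ge\ell$ on the hyperplane $(\theta-s)\cdot e_s=0$. So a path that stays near $s$ and below level $\ell$ cannot change sides.

*The gradient flow.* Let $\psi(\theta)$ be the time integral of $R_0\cdot\nabla L$ along the gradient flow from $\theta$. We claim that $U_\varepsilon$ lies in the basin of $a$ for small $\varepsilon$, and that

$$\sup_{U_\varepsilon}|\psi-\psi(\Gamma)|\to0\quad\text{as }\varepsilon\to0.\tag{13}$$

Take points of $U_\varepsilon$ tending to $s$, and fix a small $\delta$. By (6), their flows reach level $\ell-\delta$ after traveling at most $C\sqrt\delta$, and the time this takes tends to infinity. Any limit of the crossing points therefore has its whole backward orbit near $s$, on the same side. Such a point lies on $\Gamma$. By continuous dependence, the flows then follow $\Gamma$ into any neighborhood of $a$. By (6), the two end pieces contribute $O(\sqrt\delta)$ to $\psi$. This proves the claim.

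*The diffusion.* Fix $\varepsilon$, then a small $\delta$. Let $\tau_1$ be the first time $L(Y)\le\ell-\delta$. Outside $\mathcal N$ we have $\tau_1<\tau$ and $\tau_1\le\sqrt\lambda\,\Lambda$. Before $\tau_1$, the noise therefore moves $Y$ by $O_{\mathbb P}(\lambda^{-1/4})$, and the drift moves it by at most $\frac54\Lambda_\delta$. By (iii), except on a further event of probability at most $C\sqrt\delta/\varepsilon+o(1)$,

$$Y_{\tau_1}\in\overline{U_{\varepsilon/2}}\cap\{L=\ell-\delta\}.$$

This is a compact subset of the basin of $a$. The flow from it reaches level $L(a)+\delta/2$ in bounded time and stays away from critical points until then. By the strong Markov property and Gronwall's inequality, $Y$ follows this flow with error $o_{\mathbb P}(1)$. By (i), with probability tending to one it then stays below $L(a)+\delta$ and stops in the core of $a$. On these events $h(Y_\tau)\to c(a)$ and

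$$\Big|\int_0^\tau V(Y_t)\,dt+\psi(Y_{\tau_1})\Big|\le C\Lambda_\delta+C\sqrt\delta+o_{\mathbb P}(1).$$

Let $\lambda\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. By (13), on the complement of $\mathcal N$ the integrand in (iv) converges in probability to $c(a)e^{-\psi(\Gamma)}$. Its $L^2$ bound completes the proof. ∎

**Proof of Theorem 3.2.** We first show that the constants $c(a)$ satisfy (4). Fix $\ell$ and $D$. At each exit $s$, orient $e_s$ toward $D$. Fix a small $\delta$, and let $U$ be the union of the open balls of radius $\delta/2$ around the exits.

By the Morse lemma, near every point of $\partial D$ other than an exit, the set $\{L\le\ell\}$ coincides with $\overline D$. So $\overline D\setminus U$ and $\{L\le\ell\}\setminus(\overline D\cup U)$ are disjoint compact sets. Choose $\phi_0\in C_c^\infty$ equal to one near the first and zero near the second. Let $\chi_s$ be a smooth cutoff equal to one within $\delta/2$ of $s$ and zero beyond $\delta$. With $\omega_s$ as in Lemma A.4(c), set

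$$\phi(\theta)=\sum_s\chi_s(\theta)\,\omega_s\big(\sqrt\lambda(\theta-s)\big)+\Big(1-\sum_s\chi_s(\theta)\Big)\phi_0(\theta).$$

In each annulus $\delta/2\le|\theta-s|\le\delta$, the two functions being interpolated agree and are locally constant on a fixed neighborhood of $\{L\le\ell\}$. So, outside $U$, $\nabla\phi$ is supported in a fixed compact subset of $\{L\ge\ell+c_0\}$. By (10), this region contributes to (9) at most a power of $\lambda$ times $e^{-\lambda(\ell+c_0)}$.

The ball around $s$ contributes

$$\lambda^{1-k/2}e^{-\lambda\ell}\int_{|z|<\delta\sqrt\lambda/2}\mu_s\,(\nabla h_s+\lambda^{-1/2}h_sR)\cdot\nabla\omega_s\,dz.$$

On the support of the integrand, $|z\cdot e_s|\le1$ and therefore $\mu_s\le Ce^{-c_0|z|^2}$. By Lemma A.3, the integral converges to $p(s)\int m_s\nabla g_s\cdot\nabla\omega_s$. Lemma A.6(b), applied on both sides of $s$, and Lemma A.4(c) now turn (9) into

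$$\sum_{s\text{ exit of }D}p(s)\operatorname{cap}(s)\Big[c(a_s^+)e^{-\psi(\Gamma_s^+)}-c(a_s^-)e^{-\psi(\Gamma_s^-)}\Big]=0.\tag{14}$$

By Lemma A.1, $\psi(\Gamma)=\kappa(\nu_s/2-F(\Gamma))$, so this is (4). By Lemmas A.2 and A.6(a), $c$ is a positive multiple of the positive solution.

Finally, $\pi\propto h\mu$ and $h\mu\le p\,e^{-\lambda L}$. Near $a\in M$, the rescaled $h\mu$ converges to $c(a)p(a)m_a$. Dominated convergence gives the profile, as in Theorem 3.1. The normalized limit is the same for every subsequence, so the whole family has this profile. ∎

**Proof of Corollary 3.3.** The $L^1$ distance tends to zero exactly when the two profiles agree up to one common factor. The logarithm of their ratio at $a$ is

$$\log c(a)+\max_{|v|\le\sqrt\kappa}\big[v^\top H_az+Q_a(v)\big]-\sqrt\kappa\,|H_az|.$$

As $z\to\infty$ along an eigenvector with eigenvalue $\beta$, this tends to $\log c(a)+\kappa\beta/2$. So it can be constant only if $H_a=\beta_aI$, and in that case it equals $\log c(a)+\kappa\beta_a/2$.

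For $k=1$ all branches are straight, and $c(a)=e^{-\kappa H_a/2}$ solves (4). For a double well, (4) gives $c(a_i)\propto e^{-\kappa F(\Gamma_i)}$. This yields (5) and the last assertion. ∎

**Proof of Theorem 3.4.** We first show how to make $F(\Gamma)$ arbitrarily large on one branch. Choose a point $\theta_0\in\Gamma$ and put $g=\nabla L(\theta_0)\ne0$. Take a smooth $\varphi$ supported in the unit ball, with $|\nabla\varphi|\le|g|/4$ and with $\nabla\varphi(0)$ not parallel to $g$. Its $C^1$ norm can be as small as we wish. Set

$$L_N(\theta)=L(\theta)+N^{-1}\varphi(N(\theta-\theta_0)).$$

For large $N$, the modified ball meets no other branch and contains no critical point of either loss. The new branch passes it within $O(1/N)$ of $\theta_0$. Since basins are open, it ends at the same minimum.

In the coordinate $x=N(\theta-\theta_0)$, the field $\nabla L_N$ converges in $C^1_{\rm loc}$ to $g+\nabla\varphi(x)$. The new branch converges to the trajectory that arrives along the line $\mathbb Rg$. This trajectory is not straight: otherwise it would pass through $0$, where the field is not parallel to $g$. Undoing the scaling multiplies curvature by $N$ and arclength by $1/N$. So the new branch has $F\ge B\ge c_0N$.

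This operation does not change the constants $C_s$, the endpoints of the branches, or the order in which components merge.

Now visit, from the bottom up, the levels at which the component containing $a$ merges with others. At each level, choose a spanning tree of the chain (7), rooted at the component containing $a$. For each tree edge, apply the operation to a branch on the child's side. The rates from children to parents tend to infinity and all other rates stay fixed. Hence the mean time to reach the root tends to zero while the rate of leaving it stays fixed, and the stationary law of (7) concentrates on the root.

We can thus make $c(a')/c(a)$ as small as we wish for every $a'$ that joins at this level. Ratios fixed at lower levels do not change. After finitely many modifications, $a$ has weight above $1-\varepsilon$. Assertion 1 holds by construction, and assertion 2 follows from Theorem 3.1. ∎

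**Proof of Theorem 3.5.** With $G_r$ in place of $G$, the remainder is

$$R=\kappa\,\frac r\rho\int_0^1(1-t)\nabla^3L(\theta+tru)[u,u]\,dt.$$

It has the same support and smoothness properties, and satisfies (8) with $R_0=0$. The derivation of (14) used nothing else about $R$, so (14) holds with $\psi=0$. By Lemma A.2, $c$ is constant. The profile is therefore $p(a)m_a$, which is also the profile of $\mu/\int\mu$. The substitution $z=H_a^{-1/2}\xi$ gives the weights.

By Taylor's theorem, $\lambda\big|L^\rho-L-\rho|\nabla L|\big|\le\frac\kappa2\sup\|\nabla^2L\|$. So the reweighting factor is bounded above and below, and it preserves $L^1$ convergence. It maps $\mu/\int\mu$ exactly to $q^{SA}$. ∎

### A.2 Technicalities of the discrete algorithm

**Lemma A.7.** *Fix a large $\lambda$. For small $\eta$, the chain (1) has a unique stationary law $\pi_\eta$, and $\pi_\eta\to\pi$ weakly as $\eta\to0$. The same holds with $G_r$ in place of $G$.*

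*Proof.* For small $\eta$,

$$\mathbb E[|\theta_{n+1}|^2\mid\theta_n]\le(1-c_0\eta)|\theta_n|^2+C\eta,$$

and the transition density is bounded below on compact sets. Harris' theorem gives a unique stationary law, with second moment bounded uniformly in $\eta$. By stationarity and Taylor's theorem,

$$\int(\lambda^{-1}\Delta\phi-b\cdot\nabla\phi)\,d\pi_\eta\to0\qquad\text{for all }\phi\in C_c^\infty.$$

Let $\pi'$ be a weak limit point and $o$ a critical point. Apply this to $\varepsilon^2\phi((\theta-o)/\varepsilon)$, where $\Delta\phi(0)=1$. The drift term is $O(\varepsilon)$, so letting $\eta\to0$ and then $\varepsilon\to0$ gives $\pi'(\{o\})=0$. Thus $b$ is continuous $\pi'$-almost everywhere, and $\pi'$ solves the stationary equation. By (F1), $\pi'=\pi$. ∎
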